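# Choosing the Bounds in Decentralized Projection Algorithms: An Impossibility Theorem and a Characterization

Claude

*Autonomous unpublished manuscript*

Models in which agents learn an equilibrium by a recursive stochastic algorithm often rely on the projection operator of Ljung (1977). When the vector of estimates leaves a bounded set $D$, it is replaced by a target in a smaller set $C$. In an economy, however, nobody is in a position to replace the whole vector. Marcet and Sargent (1989) therefore let each agent project his own estimate when it leaves his own set. Moreno and Walker (1994, 1995) observed that the known convergence proofs do not cover this "decentralized" projection. They suggested that a repair would probably require changing Condition L, their Lyapunov condition on $C$ and $D$.

We ask a question that precedes the search for a better condition: is there always a good pair of sets for such a condition to select? In a stable linear system, centralized projection can always be made to work. Any bounded $D$ with the equilibrium in its interior will do, once $C$ is a small enough neighborhood of the equilibrium. Now suppose that a designer, who knows the system and its equilibrium, may assign the agents bounds of any sizes, as lopsided as he likes. Can he always make decentralized projection work? And for which systems is he not needed, because every choice works?

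We study these questions for linear systems in which each agent estimates one number and confines it to an interval. Our main result is that there is a stable system, and indeed an open set of them, in which *every* choice of intervals fails if the targets are at or near the equilibrium. "Near" means within one fifth of the distance from the agent's equilibrium value to his nearer bound. "Fails" means that, under disturbances with full support, there is positive probability that projection never stops and the equilibrium is not learned. Since Condition L forces $C$ to contain the equilibrium, no strengthening of it that can be met in these systems will guarantee convergence.

Our second result is that every decentralized projection converges if and only if the stable system is recursive, meaning that there is no cycle of influence among the agents. Any feedback, however weak, allows some projection to prevent learning.

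The closest earlier work that we know avoids decentralized projection. Evans and Honkapohja (1998) dispense with the operator and bound the probability of convergence. Lei and Chen (2014) prove convergence of a distributed algorithm with expanding truncations, but their agents communicate about truncations. In control theory it is known that resetting part of the state can destabilize a stable linear system (see Beker et al., 2004). Those examples concern one given resetting rule, whereas the difficulty here is to defeat all choices of bounds with a single system.

Three of our devices are borrowed. Writing a path as a sum of responses to past resets, and sustaining the resets by a delayed echo, are familiar from models of spiking neurons (Gerstner and Kistler, 2002). Bases consisting of orthogonal or unitary matrices are standard in quantum information (Werner, 2001). Bases with uniformly small mutual inner products are standard in signal processing (Donoho and Huo, 2001).

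## 1. The Algorithm and the Theorems

There are $n$ agents, and $x_i(t)\in\mathbb R$ is the deviation of agent $i$'s estimate from its equilibrium value. A *decentralized projection* is a pair $C=\prod C_i$, $D=\prod D_i$. Each $D_i$ is a compact interval with $0$ in its interior, and each $C_i$ is a nonempty compact subset of that interior. We call $D$ a *box*, and write $d_i$ for the distance from $0$ to the nearer endpoint of $D_i$.

Starting from any $x(0)\in\mathbb R^n$, the algorithm is

$$\tilde x(t)=x(t-1)+\frac1t\,[Ax(t-1)+\omega(t)],\tag{1}$$

$$x_i(t)=\begin{cases}\tilde x_i(t)&\text{if }\tilde x_i(t)\in D_i,\\ p_i(t)&\text{if }\tilde x_i(t)\notin D_i.\end{cases}\tag{2}$$

This is the linear algorithm of Moreno and Walker (1995), with the projection applied agent by agent. In the second case of (2) we say that agent $i$ *is projected* at $t$. The targets $p_i(t)\in C_i$ are chosen by a *target rule*, which may use the history through $\omega(t)$ and independent randomization.

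The Associated Differential Equation (ADE) is $\dot x=Ax$. We assume throughout that $A=(a_{ij})$ is *stable*: all its eigenvalues have negative real parts. We use two assumptions on the disturbances, the second only for negative results.

**(S)** The $\omega(t)$ are independent, with mean zero and bounded second moments.

**(F)** Each $\omega(t)$ gives positive probability to every nonempty open subset of $\mathbb R^n$.

We call $(C,D)$ *convergent* if, under (S), $x(t)\to0$ almost surely for every $x(0)$ and every target rule. This is the decentralized counterpart of the conclusion of Ljung's theorem, in which the targets are likewise arbitrary points of $C$. The hypothesis of that theorem is the following.

**Condition L:** There is a twice continuously differentiable $V:\mathbb R^n\to\mathbb R_+$ with $V'(x)Ax<0$ on $D^\circ\setminus C$ and $\max_C V<\inf_{x\notin D}V(x)$.

Condition L implies $0\in C$, since $V'(x)Ax$ vanishes at $0$. Conversely, a quadratic Lyapunov function shows that it holds for every box $D$ when $C$ is a small enough neighborhood of $0$.

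**Impossibility Theorem:** *For every $\mu>0$ there are an $n$ and an $n\times n$ matrix $A$, with all eigenvalues equal to $-1$, with $a_{ii}=-1$, and with $|a_{ij}|\le\mu$ for $i\ne j$, that has the following property. Assume (S) and (F). For every box $D$, every $x(0)$, and every target rule satisfying*

$$|p_i(t)|\le d_i/5\quad\text{for all } i \text{ and } t,\tag{3}$$

*there is positive probability that projection occurs infinitely often and $x(t)\not\to0$. Every matrix in some neighborhood of $A$ also has this property.*

**Corollary:** *For these matrices, no decentralized projection with $0\in C$ is convergent. In particular, none that satisfies Condition L is convergent. If the targets are confined to any fixed bounded set, no box with sufficiently large $\min_i d_i$ gives a convergent projection.*

The corollary follows by taking $p(t)\equiv0$ for the first two statements, and by noting that (3) holds automatically in the third.

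The system in the theorem looks harmless. Write $A=-I+N$. Then, apart from projections, each agent keeps a running average of his own observations $(Nx(t-1))_i+\omega_i(t)$. His estimate has no direct effect on what he observes, and no other agent's estimate has more than a slight effect. Since $N$ is nilpotent, the iteration $x\mapsto Nx$ reaches the equilibrium in finitely many steps.

For the second theorem, say that agent $j$ *influences* agent $i$ if $j\neq i$ and $a_{ij}\ne0$. The matrix $A$ is *recursive* if there is no cycle of influence. Equivalently, $A$ is lower triangular after the agents are renumbered.

**Characterization Theorem:** *Let $A$ be stable. Every decentralized projection is convergent if and only if $A$ is recursive. If $A$ is not recursive, there are a decentralized projection and a target rule for which, under (S) and (F) and from every $x(0)$, convergence to $0$ fails with positive probability. If in addition no $2\times2$ principal minor of $A$ vanishes, the targets can be taken to be constants.*

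## 2. Two Lemmas on Sample Paths

We write $|\cdot|$ for the maximum norm and $\mathbf e_i$ for the $i$th unit vector. Put

$$\Delta(T)=\frac1T+\sup_{t>s\ge T}\left|\sum_{r=s+1}^t\frac{\omega(r)}r\right|.$$

Under (S), the series $\sum\omega(r)/r$ converges almost surely, so $\Delta(T)$ decreases to zero almost surely. Since $x(t)\in D$ for $t\ge1$, the steps $|\tilde x(t)-x(t-1)|$ after date $T\ge 1$ are at most a constant times $\Delta(T)$.

For a set $\Gamma$ of agents, let $y$ and $\tilde y$ be the $\Gamma$-coordinates of $x$ and $\tilde x$, and let $M$ be the corresponding principal submatrix of $A$. Let $u(t)=(Ax(t-1))_\Gamma-My(t-1)$ be the influence of the other agents. Let $J(t)=y(t)-\tilde y(t)$ be the jump caused by projection.

**Lemma 1:** *Let $L<\infty$, or let $L=\infty$ if $M$ is stable. There is a constant $K$, depending only on $M$, $L$ and a bound on $|y|$, such that whenever $t>T\geq 1$ and $\log(t/T)\le L$,*

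$$\Big|\tilde y(t)-e^{M\log(t/T)}y(T)-\sum_{T<s<t}e^{M\log(t/s)}J(s)\Big|\le K\Big(\Delta(T)+\sup_{s>T}|u(s)|\Big).$$

*Proof.* Since $I+M/s=e^{M\log(s/(s-1))}+O(s^{-2})$,

$$\tilde y(s)=e^{M\log(s/(s-1))}y(s-1)+\frac{u(s)+\omega_\Gamma(s)}s+O(s^{-2}).$$

Iterate this from $T$ to $t$, using $y(s)=\tilde y(s)+J(s)$. For $0\le\sigma\le L$, the function $e^{M\sigma}$ is bounded, integrable, and of bounded variation. By boundedness, the $O(s^{-2})$ terms contribute $O(1/T)$. By integrability, the terms in $u$ contribute $O(\sup|u|)$. By bounded variation and summation by parts, the disturbances contribute $O(\Delta(T))$. ■

Call a nonempty open set $W\subset D^\circ$ a *trap* if there is an $\eta>0$ such that projection occurs infinitely often on every path for which, at some date $T$, we have $x(T)\in W$ and $\Delta(T)\le\eta$.

**Lemma 2:** *If there is a trap, then under (S) and (F), for every $x(0)$, there is positive probability that projection occurs infinitely often and $x(t)\not\to0$.*

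*Proof.* Choose $T$ with $P(\Delta(T)\le\eta)>0$. By (F), there is positive probability that $\tilde x(T)\in W$, and then $x(T)=\tilde x(T)$. This event is independent of $\Delta(T)$. So with positive probability some agent $i$ is projected infinitely often. The steps tend to zero almost surely, so along his projection dates the distance from $x_i(t-1)$ to the endpoints of $D_i$ tends to zero. ■

**Remark 1:** Lemma 1 also shows why one might expect good bounds always to exist. Suppose $A$ is *diagonally stable*: the ADE has a Lyapunov function $V(x)=\sum\pi_ix_i^2$ with all $\pi_i>0$. Suppose also that $\max_{p\in C_i}|p|<d_i$ for each $i$. Every projection then lowers $V$ by at least a fixed positive amount. Between consecutive late projections, $V$ rises by at most $o(1)$. Hence projection stops, and $(C,D)$ is convergent. This covers stable symmetric matrices and stable $2\times2$ matrices with negative diagonal (see Kaszkurewicz and Bhaya, 2000).

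## 3. Proof of the Impossibility Theorem

Whatever box is chosen, some agent has the tightest bound. We construct a system in which each agent's projection returns to him, after a delay, as an echo strong enough to cause another projection. In the meantime the echo is stored in the other agents' estimates. It is spread so thinly among them that none of them reaches a bound.

There will be three types of agent, $\alpha=1,2,3$, with indices read modulo 3. Their delays are $\ell_1=30$, $\ell_2=40$ and $\ell_3=50$. Define

$$b(\sigma)=\begin{cases}0&\sigma\le0,\\ e^{-\sigma}\min\{100\sigma,1\}&\sigma\ge0,\end{cases}$$

and, for $\sigma\ge0$,

$$g_\alpha(\sigma)=e^{-\sigma}-\frac43\,b(\sigma-\ell_\alpha)+\frac23\sum_{\beta\ne\alpha}b(\sigma-\ell_\beta).\tag{4}$$

Note that $e^\sigma b(\sigma)$ is nondecreasing and takes values in $[0,1]$.

**Condition E:** Each agent $i$ can be assigned a type $\alpha(i)$ so that, for all $\sigma\ge0$ and all $j\ne i$,

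$$\big|(e^{A\sigma})_{ii}-g_{\alpha(i)}(\sigma)\big|\le0.002\,e^{-\sigma/2},\qquad \big|(e^{A\sigma})_{ji}\big|\le0.002\,e^{-\sigma/2}.$$

Lemma 3 shows that Condition E produces a trap in every box. Lemma 4 shows that Condition E can be met.

**Lemma 3:** *If $A$ satisfies Condition E, then every box contains a set that is a trap for all target rules satisfying (3).*

*Proof.* Let $i$ minimize $d_i$, and let $\alpha$ be his type. Multiplying all coordinates by one nonzero number, we may assume that the upper endpoint of $D_i$ is $1$ and that every $D_j$ contains $[-1,1]$. Then $|p_i(t)|\le0.2$.

Let $W$ be a small ball about $-0.9\,\mathbf e_i$, and suppose that $x(T)\in W$ and $\Delta(T)\le\eta$. We measure time by $\sigma=\log t$. For small $\eta$, consecutive dates after $T$ are less than $0.01$ apart on this scale, and all steps are smaller than $0.01$.

Put $s_0=\log T$ and $\kappa_0=0.9$. We prove by induction that there is an $l$th projection after $T$ for every $l\ge 1$, that it involves agent $i$ alone, and that its time $s_l$ and its jump $-\kappa_l\mathbf e_i$ satisfy

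$$0\le s_l-s_{l-1}-\ell_\alpha\le0.02,\qquad 0.8\le\kappa_l\le1.21,\qquad \tfrac43\kappa_{l-1}\,b(s_l-s_{l-1}-\ell_\alpha)\ge0.99.\tag{5}$$

Suppose this holds for $1\le l\le k$, where $k\ge0$. Consider any date $t$ with $\sigma=\log t>s_k$, up to and including the next projection if there is one. Condition E implies that $A$ is stable, so Lemma 1 applies to the set of all agents with $L=\infty$. If $W$ and $\eta$ are small enough, independently of $k$, it gives

$$\Big|\tilde x(t)+\sum_{l=0}^k\kappa_l\,e^{A(\sigma-s_l)}\mathbf e_i\Big|\le0.001.$$

The $s_l$ are at least 30 apart, so $0.002\sum_l\kappa_le^{-(\sigma-s_l)/2}<0.003$. Condition E therefore yields

$$|\tilde x_j(t)|\le0.004\quad(j\ne i),\qquad \Big|\tilde x_i(t)+\sum_{l=0}^k\kappa_l\,g_\alpha(\sigma-s_l)\Big|\le0.004.\tag{6}$$

In particular, no agent other than $i$ is projected at $t$.

Using (4), split $-\sum_l\kappa_lg_\alpha(\sigma-s_l)$ into the following *pulses*, each with an *onset* $r$.

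(a) The initial pulse is $-0.9\,e^{-(\sigma-r)}$, with $r=s_0$. It lies in $[-0.9,0]$.

(b) For $0\le l\le k$ and $\beta\ne\alpha$ there is a pulse $-\frac23\kappa_l\,b(\sigma-r)$, with $r=s_l+\ell_\beta$. It lies in $[-0.81,0]$.

(c) For $1\le l\le k$, an echo and the projection that it caused together form the pulse

$$\tfrac43\kappa_{l-1}\,b(\sigma-r)-\kappa_l\,e^{-(\sigma-s_l)},\qquad r=s_{l-1}+\ell_\alpha.$$

Since $r\le s_l<\sigma$, this is at most $e^{-(\sigma-r)}(\frac43\kappa_{l-1}-\kappa_l)\le0.82$. Since $b(\sigma-r)\ge e^{-(\sigma-s_l)}b(s_l-r)$, (5) shows that it is at least $e^{-(\sigma-s_l)}(0.99-1.21)\ge-0.22$.

(d) The pending echo is $\frac43\kappa_k\,b(\sigma-r^*)$, with onset $r^*=s_k+\ell_\alpha$. It is nonnegative. For $0.01\le\sigma-r^*\le0.02$ it is at least $\frac43(0.8)e^{-0.02}>1.04$.

The onsets are $s_0$ and the numbers $s_l+30$, $s_l+40$, $s_l+50$. Any two are at least 10 apart, because $s_{l+1}\ge s_l+30$. A pulse whose onset is later than $\sigma$ contributes zero. Any other pulse is at most $3e^{-(\sigma-r)}$ in absolute value. So all the pulses except the one with the latest onset $r\le\sigma$ contribute at most $3\sum_{m\ge1}e^{-10m}<0.001$ in total. By (6), $\tilde x_i(t)$ is within $0.01$ of that latest pulse.

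While $\sigma<r^*$, the latest pulse is of kind (a), (b) or (c). Hence $|\tilde x_i(t)|\le0.91$, and there is no projection.

For $r^*\le\sigma\le r^*+0.02$, the latest pulse is (d). Agent $i$ cannot then leave $D_i$ from below. He must leave it from above by the first date with $\sigma\ge r^*+0.01$. This gives a projection time $s_{k+1}$ satisfying the first part of (5). At that date $1<\tilde x_i(t)\le1.01$. Thus $\kappa_{k+1}=\tilde x_i(t)-p_i(t)$ lies in $[0.8,1.21]$, and pulse (d) is at least $0.99$. This completes the induction. ■

**Remark 2:** The agents cannot all have the same delay. The average diagonal entry of $e^{A\sigma}$ is the average of its eigenvalues, and so cannot fall below $-1$ when $A$ is stable. The last term in (4) removes this obstacle by making $g_1+g_2+g_3=3e^{-\sigma}$.

**Lemma 4:** *For every $\mu>0$ there is a matrix $A$, with all eigenvalues $-1$, with $a_{ii}=-1$ and with $|a_{ij}|\le\mu$ for $i\neq j$, such that every matrix in a neighborhood of $A$ satisfies Condition E.*

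*Proof.* We first obtain the required responses on average over groups of agents, then for each agent, and finally make the cross effects small.

*(a) Polynomial approximation.* Put $\varphi_\alpha(\sigma)=\frac23[b(\sigma-\ell_{\alpha-1})-b(\sigma-\ell_\alpha)]$, so that

$$g_\alpha(\sigma)=e^{-\sigma}+\varphi_\alpha(\sigma)-\varphi_{\alpha+1}(\sigma).$$

The functions $e^{-\sigma/4}q(\sigma)$, with $q$ a polynomial, are uniformly dense among the continuous functions on $[0,\infty)$ that vanish at infinity. Indeed, if a finite signed measure annihilates them, its Laplace transform vanishes at $1/4$ together with all its derivatives, and so the measure is zero.

Apply this to $\sigma^{-2}e^{3\sigma/4}\varphi_\alpha(\sigma)$, which vanishes near zero and at infinity. Since $\sigma^2e^{-\sigma/4}$ is bounded, we obtain polynomials $h_\alpha(\sigma)=\sigma^2q_\alpha(\sigma)$ with

$$|e^{-\sigma}h_\alpha(\sigma)-\varphi_\alpha(\sigma)|\le0.0005\,e^{-\sigma/2}.$$

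Consequently the functions $\hat g_\alpha=e^{-\sigma}(1+h_\alpha-h_{\alpha+1})$ satisfy

$$|\hat g_\alpha(\sigma)-g_\alpha(\sigma)|\le0.001\,e^{-\sigma/2},\qquad \hat g_\alpha'(0)=-1.\tag{7}$$

*(b) The right averages.* Let $m$ be a power of 2 exceeding the degrees of the $h_\alpha$. Let $N_\alpha$ be the matrix of differentiation on polynomials of degree less than $m$, in the basis

$$1+m\,h_\alpha(z),\ z,\ z^2,\ \dots,\ z^{m-1}.$$

The first coordinate of a polynomial in this basis is its value at $0$, and $e^{N_\alpha\sigma}$ translates the argument by $\sigma$. Hence $(e^{N_\alpha\sigma})_{11}=1+mh_\alpha(\sigma)$. Since $N_\alpha$ is nilpotent, $e^{N_\alpha\sigma}$ has trace $m$. Its other diagonal entries therefore sum to $m-1-mh_\alpha(\sigma)$.

Let $Q=-I+(N_1\oplus N_2\oplus N_3)$. Divide its $3m$ coordinates into three new groups of size $m$. Group $\alpha$ consists of the first coordinate of $N_\alpha$ and the last $m-1$ coordinates of $N_{\alpha+1}$. Writing $[\,\cdot\,]_{\alpha\beta}$ for the $m\times m$ blocks defined by these groups, we have

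$$\frac1m\operatorname{tr}\,[e^{Q\sigma}]_{\alpha\alpha}=\hat g_\alpha(\sigma).\tag{8}$$

*(c) The right diagonal.* The four matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$

are orthogonal matrices, and they are mutually perpendicular for the inner product $\operatorname{tr}(Y^{\mathsf T}Z)$. Their Kronecker products give $m^2$ orthogonal $m\times m$ matrices $O_k$ such that the $O_k/\sqrt m$ form an orthonormal basis of $\mathbb R^{m\times m}$.

Let $Q$ act on triples $(Y_1,Y_2,Y_3)$ of $m\times m$ matrices, the $\alpha$th component of the image being $\sum_\beta[Q]_{\alpha\beta}Y_\beta$. Let $B$ be the matrix of this operator when the basis $\{O_k/\sqrt m\}$ is used in each component. It has size $\nu=3m^2$, and $B+I$ is nilpotent. By (8), the diagonal entry of $e^{B\sigma}$ indexed by $(\alpha,k)$ is

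$$\frac1m\operatorname{tr}\big(O_k^{\mathsf T}[e^{Q\sigma}]_{\alpha\alpha}O_k\big)=\hat g_\alpha(\sigma).$$

Thus every diagonal entry of $e^{B\sigma}$ is one of the $\hat g_\alpha(\sigma)$. All its entries are bounded by $K_0e^{-\sigma/2}$ for some constant $K_0$.

*(d) Small cross effects.* For $a=1,\dots,\nu$, let $R_a$ be the rotation of the plane through the angle $a\pi/(4\nu)$, and let $U_a$ be its $r$-fold Kronecker power. If $a\ne a'$, the entries of $R_a^{\mathsf T}R_{a'}$ are at most $\gamma=\cos(\pi/(4\nu))<1$ in absolute value. Those of $U_a^{\mathsf T}U_{a'}$ are then at most $\gamma^r$.

Let $A$ be the matrix of size $n=\nu2^r$ whose $(a,a')$ block is $B_{aa'}U_a^{\mathsf T}U_{a'}$. It is the conjugate of $B\otimes I$ by the orthogonal matrix $\operatorname{diag}(U_1,\dots,U_\nu)$. So all its eigenvalues are $-1$, and the $(a,a')$ block of $e^{A\sigma}$ is

$$(e^{B\sigma})_{aa'}\,U_a^{\mathsf T}U_{a'}.$$

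The diagonal blocks are $\hat g_\alpha(\sigma)I$, and (7) gives $a_{ii}=-1$. The entries of the other blocks are at most $K_0\gamma^re^{-\sigma/2}$ in absolute value. For large $r$, therefore, $|a_{ij}|\le\mu$ for $i\ne j$, and Condition E holds with $0.001$ in place of $0.002$.

Finally, for all $A'$ near $A$ we have $\|e^{A'\sigma}\|\le K_1e^{-3\sigma/4}$ with a common constant $K_1$. The identity

$$e^{A'\sigma}-e^{A\sigma}=\int_0^\sigma e^{A'(\sigma-s)}(A'-A)e^{As}\,ds$$

then bounds the difference by $K_1^2\|A'-A\|\,\sigma e^{-3\sigma/4}$. This is at most $0.001\,e^{-\sigma/2}$ when $A'$ is close enough to $A$. ■

**Completion of the Theorem's Proof.** Take the matrices given by Lemma 4. By Lemma 3, every box contains a trap for all target rules satisfying (3). Lemma 2 gives the conclusion. ■

**Remark 3:** The disturbances do not sustain the failure. Assumption (F) serves only to bring the path into $W$. Under (S) alone, a path started in $W$ at a late date $T$ fails to converge with probability at least $P(\Delta(T)\le\eta)$, which tends to one. If $\omega\equiv0$, it fails with certainty.

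## 4. Proof of the Characterization Theorem

*(a) Recursive systems.* Number the agents so that $A$ is lower triangular. Stability gives $a_{ii}<0$. Fix a path on which $\Delta(T)\to0$, and suppose inductively that $x_j(t)\to0$ for all $j<i$.

Apply Lemma 1 with $\Gamma=\{i\}$ and $L=\infty$, noting that $u(t)\to0$. From date $T$ up to and including agent $i$'s next projection,

$$\tilde x_i(t)=(t/T)^{a_{ii}}x_i(T)+o(1),\tag{9}$$

uniformly in $t$ as $T\to\infty$. If he is projected at $T$, the first term lies in the convex hull of $C_i\cup\{0\}$, a compact subset of the interior of $D_i$. A sufficiently late projection is therefore his last, and (9) gives $x_i(t)\to0$.

*(b) Reduction to a cycle.* Now suppose $A$ is not recursive. By Lemma 2 it suffices to produce a trap. Let $\Gamma=\{1,\dots,k\}$, with $k\ge2$, be a shortest cycle of influence. Any further influence within $\Gamma$ would create a shorter cycle. So $\dot y=My$ has the form

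$$\dot y_l=a_ly_l+c_ly_{l-1},\qquad c_l\ne0,\tag{10}$$

with indices read modulo $k$. The matrix $M$ need not be stable.

Give each agent outside $\Gamma$ the interval $[-\delta,\delta]$ and the target $0$. Then $u=O(\delta)$, and we choose $\delta$ last. We describe each trap by its $\Gamma$-coordinates, the others ranging over $(-\delta,\delta)$. We may also multiply individual coordinates by nonzero numbers, since this preserves the form of (1) and (2).

**Lemma 5:** *Let $Z\subset\mathbb R^k_+$ be compact, and suppose that no solution of (10) starting in $Z$ remains in $\mathbb R^k_+$. Let $D_l=[-\varepsilon,3]$ for $l\in\Gamma$. If $\varepsilon$, and then $\delta$ and $\eta$, are small enough, the following holds. Whenever $y(T)$ is within $\varepsilon$ of $Z$ and $\Delta(T)\le\eta$, some member of $\Gamma$ is projected after $T$.*

*Proof.* By compactness there are $L$ and $\theta>0$ such that every solution starting in $Z$ has a coordinate below $-\theta$ at some time in $[0,L]$. For small $\varepsilon$, every solution starting within $\varepsilon$ of $Z$ then has a coordinate below $-2\varepsilon$ at such a time. If no member of $\Gamma$ were projected, Lemma 1 with horizon $L+1$ would give a date at which some $\tilde y_l(t)<-\varepsilon$, a contradiction. ■

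*(c) The case $k\ge3$, or $k=2$ with $c_1c_2<0$.* Number the cycle so that $a_1=\max_l a_l$. By changing the signs of coordinates we can give the $c_l$ any signs that preserve the sign of their product. We may thus assume $c_1>0>c_2$.

Suppose a solution of (10) remains in $\mathbb R^k_+$. Then $e^{-a_1\sigma}y_1$ is nondecreasing. If it were ever positive, then

$$\frac{d}{d\sigma}\big(e^{-a_2\sigma}y_2\big)=c_2\,e^{(a_1-a_2)\sigma}\big(e^{-a_1\sigma}y_1\big)$$

would thereafter be bounded above by a negative constant, and $y_2$ would become negative. Hence $y_1\equiv0$. Equation (10) now gives $y_k\equiv0$, then $y_{k-1}\equiv0$, and so on. Only the zero solution remains in $\mathbb R^k_+$.

Apply Lemma 5 to $Z=\{y\in[0,3]^k:\max_ly_l\ge1\}$, and give each member of $\Gamma$ the constant target $1$. Every projection in $\Gamma$ leaves $y$ within $\varepsilon$ of $Z$, so it is followed by another. The interior of $Z$ is a trap.

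*(d) The case $k=2$ with $c_1c_2>0$.* Rescale so that $c_1=c_2=c>0$. Then $M$ is symmetric, with eigenvalues $\rho>\rho'$. Its corresponding unit eigenvectors are $v=(v_1,v_2)$, with $v_1,v_2>0$, and $w=(v_2,-v_1)$. We distinguish three subcases.

*Suppose $\rho>0$.* Choose $\theta\in(0,\frac12)$, and then $\delta$, so small that both coordinates of $My+u$ exceed a positive constant on the rectangle $\prod_l[(1-2\theta)v_l,v_l]$. Take $D_l=[-1,v_l]$ and $p_l=(1-\theta)v_l$.

Start with $p_l<y_l(T)<v_l$ and $\Delta(T)<\theta\min_l v_l$. As long as $y$ has stayed in the rectangle, $\tilde y_l(t)$ is at least the value of $y_l$ at his last projection, or at $T$, less $\Delta(T)$. So $y$ never leaves the rectangle. The drift is bounded away from zero there and $\sum1/t=\infty$, so projection occurs infinitely often.

*Suppose $\rho<0$.* For small $\theta>0$ take

$$D_1=[-\varepsilon,R],\quad D_2=[-R,\varepsilon],\quad p_1=1,\quad p_2=-(v_1+\theta)/v_2,$$

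where $R$ is large enough that the motions below stay away from $\pm R$. First follow the solutions of (10) with $\varepsilon=0$, resetting a coordinate when it reaches zero.

Start at $(1,z)$, with $-r\le z\le0$ and $r$ small. Then $y_2$ rises at speed at least $c/2$. When it reaches zero, $|y_1-1|\le K_2r$, where $K_2>0$ depends only on $M$. Set $r=\theta/(2K_2)$. After agent 2 is reset, the state is $-\theta'v+\lambda w$, where $\theta'\in[\theta/2,3\theta/2]$ and $\lambda\to1/v_2$ as $\theta\to0$. The subsequent motion is

$$y(\sigma)=-\theta'e^{\rho\sigma}v+\lambda e^{\rho'\sigma}w.$$

Its second coordinate is always negative. Its first coordinate changes sign once, at the time $\sigma_0$ given by $e^{(\rho-\rho')\sigma_0}=\lambda v_2/(\theta'v_1)$. Taking the inner product with $v$ gives

$$y_2(\sigma_0)=-\theta'e^{\rho\sigma_0}/v_2.$$

As $\theta\to0$ we have $\sigma_0\to\infty$, so this is $o(\theta)$, uniformly in $z$. Fix $\theta$ so small that it lies in $(-r,0)$.

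Thus, after one reset of each agent, the segment $\{1\}\times[-r,0]$ returns in bounded time to a compact subset of $\{1\}\times(-r,0)$. Both crossings are transversal, with $\dot y_2\ge c/2$ at the first and $\dot y_1=cy_2<0$ at the second. On each of the two legs, the other coordinate stays a positive distance from its endpoints. All these bounds are uniform in $z$, by compactness.

Apply Lemma 1 to each leg. As $\varepsilon,\delta,\eta\to0$, the algorithm undergoes the same two projections, at states converging uniformly to those just computed. For small $\varepsilon,\delta,\eta$ it therefore returns to the segment, and does so forever. The same is true from a small neighborhood of $(1,-r/2)$, which is a trap.

*Suppose $\rho=0$.* Change the sign of $y_2$. The eigenvector for $\rho$ now has coordinates of opposite signs. So a solution can remain in $\mathbb R^2_+$ only if it starts on the other eigenline $\Lambda$, which is parallel to neither axis.

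Take $D_l=[-\varepsilon,3]$ and $C_l=\{1,2\}$. At each projection in $\Gamma$, choose the target or targets that put the positive part of $y$ farthest from $\Lambda$. Its distance from $\Lambda$ is then at least some $\theta>0$ that depends only on $\Lambda$. Apply Lemma 5 to

$$Z=\{y\in[0,3]^2:\operatorname{dist}(y,\Lambda)\ge\theta/2\}.$$

As in (c), the interior of $Z$ is a trap.

Only this last subcase uses targets that are not constant, and it requires $\det M=0$. ■

## 5. Concluding Remarks

With centralized projection, stability of a linear ADE guarantees that Condition L can be met and that meeting it secures convergence. With decentralized projection, stability is not enough. Among matrices whose eigenvalues and diagonal entries all equal $-1$, the recursive ones converge under every projection. Those of section 3 have no convergent projection whose target set contains the equilibrium. A decentralized version of Ljung's theorem that allows such targets must therefore restrict the interaction among the agents, as diagonal stability does, and not only their bounds.

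The Impossibility Theorem has three limitations. It says nothing about target sets that lie wholly outside the range (3), although such sets violate Condition L. It concerns agents who each project a single number, and so does not cover agents who project vectors from sets of arbitrary shape. And its construction uses a very large number of agents. Remark 1 shows that at least three are needed when the diagonal is negative, but we do not know the least number.
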